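# Finding Optimal Bayesian Networks in Small Space: The Exact Exponent of Pure Dynamic Programming with Unrestricted Parent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a highest-scoring Bayesian network on $n$ nodes when memory is scarce, every parent set is allowed, and local scores are evaluated on demand. Parviainen and Koivisto (2013) observed that polynomial space and time about $8^n$ suffice, and asked whether much faster polynomial-space algorithms exist. We give one that uses $O(\gamma^n)$ score evaluations and arithmetic operations, where $\gamma=5.795\ldots$ is defined by an entropy equation. Our main result is that this base is optimal for pure dynamic programming, that is, for fixed sequences of additions and maximizations that work for all real scores, even with subexponential space. More precisely, for $\sqrt n\le s\le n/2$, the shortest such computation with $2^s$ registers has length $\gamma^n2^{-\Theta(s\log(n/s))}$. In the same model we determine the optimal parallel depth and the optimal subexponential-space exponent under any bucket order. We also show that, under arbitrary precedence constraints, some divide and conquer scheme over the ideals is optimal in this model for subexponential space, up to a factor $2^{o(n)}$.

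**Keywords:** exact algorithm, lower bound, partial order, space-time tradeoff, structure learning, tropical circuit

## 1. Introduction

Score-based learning of a Bayesian network asks for a directed acyclic graph (DAG) that maximizes a sum of local scores, one for each node and its parents. Dynamic programming (DP) solves the problem in time and space $2^n$, up to polynomial factors (Ott and Miyano, 2003; Koivisto and Sood, 2004; Silander and Myllymäki, 2006). Since memory tends to run out before time does, it is natural to ask what the problem costs when little can be stored.

Parviainen and Koivisto (2013) developed several schemes for this purpose. For the smallest space bounds they used the divide and conquer method of Savitch (1970) and Gurevich and Shelah (1987): guess the first half of an optimal node ordering, and recurse. This takes time about $4^n$ if each node has polynomially many potential parent sets. Without that restriction, every leaf of the recursion must search for a best parent set, and their bound becomes $8^n$. They left open whether polynomial space permits something much faster. The searches at different leaves overlap heavily, so one might hope to share the work and return to $4^n$.

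This article determines how far the bound can be lowered by *pure* DP, in which scores are combined by a fixed sequence of additions and maximizations. The model includes the basic DP algorithm, the partial order approach, and divide and conquer, in any combination. It excludes algorithms that branch on score values or subtract them. With unrestricted parent sets and subexponential space, the optimal base in this model is
$$\gamma=5.795\ldots.$$
With $2^s$ registers, where $\sqrt n\le s\le n/2$, the optimal number of operations is
$$\gamma^n\,2^{-\Theta(s\log(n/s))}.$$
Thus pure DP needs exponential space to reach time $4^n$. On the other hand, when $s/n$ tends to zero, the speedup bought by memory exceeds every fixed power of the memory size.

The polynomial-space algorithm is elementary. Late nodes have more candidate parents than early ones, so the ordering should be split after about 62% of the nodes. The lower bound is the main contribution. It rests on the observation that an intermediate result which includes the score of one node, but not that of another, must commit to the directions of many arcs. Otherwise it could be combined into a cyclic graph. For suitable DAGs these commitments reveal a prefix of the node ordering. Following the commitments through time exposes a divide and conquer recursion inside every small-space computation.

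Section 2 defines the problem and the model. Sections 3 and 4 give the algorithms. Section 5 extracts the recursion from an arbitrary computation, and Section 6 derives the lower bounds, also for bucket orders and for parallel depth. Section 7 treats arbitrary precedence constraints, and Section 8 discusses the limits of the results.

Space-time tradeoffs for permutation problems have recently been improved by Ameli et al. (2026), Dallant and Kozma (2026), and Andoni et al. (2026). Those results concern local costs that are cheap to evaluate given the preceding nodes, and their lower bounds concern a particular framework of set systems. To our knowledge, the $8^n$ bound has not previously been improved. We return to these works, and to the origins of our techniques, in Section 8.

## 2. Preliminaries

Logarithms are to base 2. We write $H$ for the entropy of a probability vector and abbreviate $H(x,1-x)$ to $H(x)$.

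### 2.1 The Optimal Bayesian Network Problem

Let $N$ be a set of $n$ nodes. We identify a DAG on $N$ with its arc set $A$, write $uv$ for an arc from $u$ to $v$, and write $A_v$ for the parent set of $v$. A real *local score* $f_v(Z)$ is given for every $v\in N$ and every $Z\subseteq N\setminus\{v\}$. The scores are evaluated on demand and take no space. The *optimal Bayesian network* (OBN) problem is to maximize $\sum_v f_v(A_v)$ over all DAGs.

A DAG is *compatible* with a partial order $P$ on $N$ if some linear extension of $P$ is a topological ordering of the DAG. In OBN *under* $P$ we maximize over the compatible DAGs. The trivial order gives the unconstrained problem. An *ideal* of $P$ is a set that contains all predecessors of its members. A *bucket order* is given by an ordered partition of $N$ into buckets: a node precedes exactly the nodes of later buckets.

Put $\hat f_v(U)=\max_{Z\subseteq U}f_v(Z)$. For $U\subset V\subseteq N$ define
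$$g(U,V)=\max\sum_{i=1}^{m}\hat f_{v_i}\big(U\cup\{v_1,\dots,v_{i-1}\}\big),$$
where the maximum is over the orderings $v_1,\dots,v_m$ of $V\setminus U$. The optimal score is $g(\emptyset,N)$. For every integer $z$ with $|U|<z<|V|$,
$$g(U,V)=\max_{U\subset W\subset V,\ |W|=z}\big\{g(U,W)+g(W,V)\big\}.\tag{1}$$
Under $P$, the same holds with $U,W,V$ restricted to ideals and the orderings required to respect $P$.

### 2.2 Pure Dynamic Programming

**Definition 1 (program)** A *program* of *length* $T$ with $S$ registers is a sequence of instructions numbered $1,\dots,T$. Each instruction writes one of the following into a register:

- a local score $f_v(Z)$, in which case it is called a *load*;
- a real constant;
- the sum or the maximum of two previously written registers.

The program *solves* OBN under $P$ if instruction $T$ writes the optimal score for every assignment of real local scores.

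A program may depend arbitrarily on $N$ and $P$, and it may load a score any number of times. Let $T(P,S)$ be the least length of a program that solves OBN under $P$ with at most $S$ registers. For the trivial order we write $T(n,S)$.

### 2.3 The Constants

On $(0,1)$, the function $H(x)/x$ decreases from $\infty$ to $0$, and $H(x)/(1-x)$ increases from $0$ to $\infty$. Hence there are unique $p$ and $c$ with
$$c=\frac{H(p)}{1-p}=1+\frac{H(p)}{p}.$$
Put $\gamma=2^c$. Numerically, $p=0.6228\ldots$, $c=2.5348\ldots$, and $\gamma=5.795\ldots$. We use the definition in the form
$$H(p)+cp\;=\;c\;=\;H(p)+p+c(1-p).\tag{2}$$

## 3. Unbalanced Divide and Conquer Scheme

Associate with the subproblem $g(U,V)$ the interval $[a,b]=[|U|,|V|]$ and the weight
$$\omega[a,b]=2^a\gamma^{\,b-a}.$$
If $b-a=1$, compute $g(U,V)$ by scanning the $2^a$ parent sets. Otherwise apply (1) recursively with the *split point* $z=a+\lfloor p(b-a)\rfloor$.

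**Lemma 2** *There is a constant $C_0\ge1$ such that, for all $a\ge 0$, $m\ge2$, and $k=\lfloor pm\rfloor$,*
$$2^{mH(k/m)}\max\big\{\omega[a,a+k],\ \omega[a+k,a+m]\big\}\le C_0\,\omega[a,a+m].$$

**Proof** Put $x=k/m$. The two quantities on the left have logarithms $a+m(H(x)+cx)$ and $a+m(H(x)+x+c(1-x))$. By (2), both expressions equal $a+cm$ at $x=p$. We have $|x-p|\le1/m$ and $x\in[1/3,p]$, and $H$ has bounded derivative on this range. ■

**Theorem 3** *There is a constant $C\ge1$ such that the scheme computes $g(U,V)$ with at most $C\omega[|U|,|V|]$ instructions and $O(\log n)$ registers. In particular, if local scores can be evaluated in polynomial time, then OBN can be solved in $\gamma^nn^{O(1)}$ time and polynomial space.*

**Proof** Let $a=|U|$, $m=|V\setminus U|$, and $k=\lfloor pm\rfloor$. By Stirling's formula, $\binom mk\le C_12^{mH(k/m)}/\sqrt m$ for a constant $C_1\ge1$ and all $m\ge2$. If $m<(4C_0C_1)^2$, the scheme uses $O(2^a)$ instructions, and we choose $C$ to cover these cases. For larger $m$, induction and Lemma 2 bound the number of instructions by
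$$\binom mk\big(C\omega[a,a+k]+C\omega[a+k,a+m]+2\big)\le\frac{4C_0C_1}{\sqrt m}\,C\omega[a,a+m]\le C\omega[a,a+m].$$

The recursion has depth $O(\log n)$, and each level holds a constant number of values. The instructions can be generated in polynomial space and in polynomial time each. To obtain an optimal DAG, store with every value the parent sets that attain it. ■

The instruction bound remains valid when only ideals of a partial order are considered. Under a bucket order the buckets can be solved separately, and a bucket of $m$ nodes preceded by $a$ nodes costs $O(2^a\gamma^m)$. For general partial orders, the number of ideals gives another bound.

**Proposition 4** *If $P$ has $I$ ideals, then OBN under $P$ is solved by a program of length $O(2^nI^c)$ with $O(n)$ registers.*

**Proof** Let $k=\lceil\log I\rceil+1$. We show that $(C+2)2^m\gamma^k$ instructions suffice for the subproblem $(\emptyset,V)$, where $V$ is an ideal of size $m$. For $m\le k$, use Theorem 3. Otherwise apply (1) with $z=m-k$, solving the first subproblem inductively and the second by Theorem 3. There are at most $I\le2^{k-1}$ choices of $W$, and each costs at most $2(C+2)2^{m-k}\gamma^k$. Finally, $\gamma^k\le\gamma^2I^c$. ■

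## 4. Postponed Guessing Scheme

With more memory, we can leave the positions of $r$ nodes undecided and tabulate over them. Leaving a fixed set undecided throughout would save only a factor $2^{O(r)}$. Instead, we decide these nodes after three levels of the recursion and then choose a new set. At that point we need to know only whether a node lies before, inside, or after the current interval. This is cheaper than three separate guesses, and the saving recurs at every scale.

Let $r$ be a sufficiently large integer. We define procedures $\mathrm{Solve}_i(U,V)$ that compute $g(U,V)$ whenever $m=|V\setminus U|\ge20^ir$. The procedure $\mathrm{Solve}_0$ is the scheme of Section 3.

For $i\ge1$, fix any $R\subseteq V\setminus U$ of size $r$. Split $[|U|,|V|]$ to depth three by the rule of Section 3, obtaining a binary tree of intervals with eight leaves. Since $(1-p)^3>1/20$ and $r$ is large, every interval has length at least $m/20$.

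A pair $(X,Y)$ is *feasible* for an interval $[a,b]$ if there are sets $U\subseteq U'\subseteq V'\subseteq V$ with
$$|U'|=a,\qquad|V'|=b,\qquad U'\setminus R=X,\qquad V'\setminus R=Y.$$
The *table* of a feasible pair lists $g(U',V')$ for all such $(U',V')$. It has at most $3^r$ entries and is computed as follows.

1. If $[a,b]$ is a leaf, call $\mathrm{Solve}_{i-1}$ for each entry.
2. Otherwise let $z$ be the split point. Go through all $W$ such that $(X,W)$ is feasible for $[a,z]$ and $(W,Y)$ is feasible for $[z,b]$. For each $W$:
   - (a) compute the tables of these two pairs;
   - (b) for all entries $(U',W')$ of the first and $(W',V')$ of the second, update the running maximum for $(U',V')$ with $g(U',W')+g(W',V')$.

The tables are correct by (1), because every intermediate set $W'$ is met when $W=W'\setminus R$. At the root, the table of $(U,V\setminus R)$ has the single entry $g(U,V)$.

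**Lemma 5** *Let $\theta=19/20$. For each leaf interval $[a,b]$, one execution of $\mathrm{Solve}_i(U,V)$ makes at most $C_0^3\,\theta^r\,\omega[|U|,|V|]/\omega[a,b]$ calls to $\mathrm{Solve}_{i-1}$ at that leaf.*

**Proof** The three split points on the path to the leaf divide $[|U|,|V|]$ into four cells, one of which is $[a,b]$. Let their lengths be $m_1,\dots,m_4$, and put $q_j=m_j/m\ge1/20$. Group the cells into three classes: those before $[a,b]$, the cell $[a,b]$ itself, and those after it.

A call is determined by the three sets $W$ on the path and by $U'\cap R$ and $V'\cap R$. These sets amount to a labeling that assigns a cell to each node of $V\setminus(U\cup R)$ and a class to each node of $R$. By feasibility, cell $j$ receives at most $m_j$ nodes from outside $R$. Moreover, the total number of nodes in a class equals its total length. The labeling can therefore be refined by giving each node of $R$ a cell of its class, so that cell $j$ receives exactly $m_j$ nodes.

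For each class, let $q^*$ be the largest $q_j$ among its cells, or $0$ if it has none. The three values $q^*$ omit at least one cell, so their sum $\theta'$ is at most $\theta$. Now label the nodes independently at random. A node outside $R$ gets cell $j$ with probability $q_j$, and a node of $R$ gets a class with probability $q^*/\theta'$. By the refinement above, the labeling of any call has probability at least $\theta^{-r}\prod_jq_j^{m_j}$. Hence there are at most $\theta^r\prod_jq_j^{-m_j}$ calls.

By the chain rule for entropy, $\prod_jq_j^{-m_j}$ is the product of the three entropy factors of Lemma 2 along the path. Three applications of that lemma finish the proof. ■

**Theorem 6** *There is a constant $\kappa>0$ such that, for all large $n$ and $\sqrt n\le s\le n/2$,*
$$\log T(n,2^s)\le cn-\kappa\, s\log(n/s).$$

**Proof** Put $\lambda=56C_0^3\theta^r$. We show by induction that $\mathrm{Solve}_i(U,V)$ uses at most $C\lambda^i\omega[|U|,|V|]$ instructions. The case $i=0$ is Theorem 3.

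For $i\ge1$, an execution of step 2(b) takes at most $2\cdot4^r$ instructions. Charge them to one call of $\mathrm{Solve}_{i-1}$ made during the preceding step 2(a). Each call is charged at most three times. The inductive bound for a call at leaf $[a,b]$ satisfies
$$C\lambda^{i-1}\omega[a,b]\ge\big(\theta^{i-1}\gamma^{20^{i-1}}\big)^r\ge4^r,$$
so the charges increase this bound by a factor of at most 7. Summing over the eight leaves with Lemma 5 completes the induction.

Take $r=\lfloor s/10\rfloor$ and $i=\lfloor\log_{20}(n/r)\rfloor$. Then $i\ge1$, and hence $i\ge\frac12\log_{20}(n/s)$. For large $n$ we have $\lambda\le2^{-r/20}$, and the procedure uses $O(3^r\log n)\le2^s$ registers. Its length is at most $C\gamma^n2^{-ri/20}$. ■

## 5. The Structure of Small-Space Programs

Throughout this section, fix a program of length $T\ge2$ with $S$ registers that solves OBN under a partial order $P$. We attach a short list of node sets to each instruction. We then show that these lists must contain the guesses of a divide and conquer recursion, up to small errors.

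### 5.1 Parse Trees

The *operands* of a sum or maximum instruction are the instructions that last wrote the two registers it reads. A *parse tree* is a rooted tree labeled by instructions, with root label $T$. A vertex labeled by a sum has two children, labeled by its operands. A vertex labeled by a maximum has one child, labeled by either operand. Loads and constants are leaves. The output of the program is the maximum, over all parse trees, of the sum of the leaves.

The next lemma is standard (Jerrum and Snir, 1982; Jukna, 2015).

**Lemma 7** *The loads of any parse tree are exactly the scores $f_v(A_v)$, $v\in N$, each occurring once, for some DAG $A$ compatible with $P$. Every compatible DAG arises in this way.*

**Proof** For a parse tree, let $\mu$ be the integer vector that counts the loads of each score. For a compatible DAG $A$, let $\chi_A$ be the 0-1 vector indicating its scores. Multiplying the input $f$ by a factor that tends to infinity removes the effect of the constants. Thus $\max_\mu\langle\mu,f\rangle=\max_A\langle\chi_A,f\rangle$ for all $f$, and the two sets of vectors have the same convex hull. The integer points in the convex hull of a set of 0-1 vectors are those vectors themselves, and each is a vertex. So the two sets coincide. ■

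We say that the parse tree *yields* $A$. Suppose that instruction $t$ occurs in some parse tree. Replacing a subtree rooted at $t$ by a subtree rooted at $t$ from any parse tree gives a parse tree again. By Lemma 7, all these subtrees therefore load scores of the same set of nodes, which we denote by $W_t$.

An arc *crosses* $W_t$ if exactly one of its endpoints is in $W_t$. Let $\Gamma_t$ consist of the crossing arcs of all DAGs yielded by parse trees that contain $t$. If $t$ occurs in no parse tree, put $\Gamma_t=\emptyset$.

**Lemma 8** *The set $\Gamma_t$ contains no pair of opposite arcs.*

**Proof** Suppose that $x\in W_t$, $y\notin W_t$, and $yx,xy\in\Gamma_t$. In one parse tree, the subtree at $t$ gives $x$ a parent set containing $y$. In another, the part outside the subtree at $t$ gives $y$ a parent set containing $x$. Combining these parts gives a parse tree whose graph has a cycle, contrary to Lemma 7. ■

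### 5.2 Epochs and Lists

Call $\{1,\dots,T\}$ an *epoch*. Recursively, divide each epoch with at least two instructions into a first and a second half, of sizes as equal as possible, and call these epochs too. Any two epochs are nested or disjoint. An instruction is *live in* a divided epoch if its result is held in a register just after the first half ends. The instruction may itself precede the epoch. At most $S$ instructions are live in any epoch.

For an instruction $t$ and nodes $u,w$, define
$$Q(t,u,w)=\{x\in N: xu\in\Gamma_t\text{ or }xw\in\Gamma_t\}.$$
The *list* $\Lambda(E)$ of an epoch $E$ consists of all sets $Q(t,u,w)\cup Q(t',u',w')$, where each of $t,t'$ is live in some epoch containing $E$. The two triples may coincide. The lists depend on the program alone, and $E\subseteq E'$ implies $\Lambda(E)\supseteq\Lambda(E')$. Writing $\Lambda(t)$ for $\Lambda(\{t\})$, we have
$$|\Lambda(t)|\le\Lambda_{\max}:=\big(Sn^2\lceil\log T\rceil\big)^2.\tag{3}$$

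Given a parse tree and distinct nodes $u,w$, let $E(u,w)$ be the smallest epoch containing the instructions that load the scores of $u$ and $w$ in that tree.

**Lemma 9** *Let a parse tree yield $A$, and let $u\ne w$. There is an instruction $t$ live in $E(u,w)$ such that $Q(t,u,w)$ contains every common parent of $u$ and $w$ in $A$, and no common child.*

**Proof** Let $\tau$ be the last instruction of the first half of $E(u,w)$. By symmetry, assume that $u$ is loaded no later than $\tau$ and $w$ after $\tau$. Labels increase along the path from the load of $u$ to the root. Let $t$ be the last label on this path that is at most $\tau$. Its result is read after $\tau$, so $t$ is live in $E(u,w)$. We have $u\in W_t$. We also have $w\notin W_t$, because all labels in the subtree are at most $\tau$.

If $x$ is a common parent, then one of the arcs $xu$, $xw$ crosses $W_t$. So $x\in Q(t,u,w)$.

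Let $x$ be a common child, and suppose that $xu\in\Gamma_t$. Then the arc $ux$ of $A$ also crosses $W_t$ and belongs to $\Gamma_t$, contrary to Lemma 8. The same argument excludes $xw\in\Gamma_t$. ■

### 5.3 Test DAGs and Split Trees

A node that has all its predecessors as parents reveals a prefix of the ordering, but it needs no parent search. A node with a random parent set needs the search, but it reveals only half of the prefix. We use one node of the first kind together with two complementary nodes of the second kind.

**Definition 10 (test DAG)** Let $Y_1\subseteq\dots\subseteq Y_K=O\subseteq N$ and $X\subseteq O$. Let $u_j,v_j,v'_j$, for $j=1,\dots,K$, be distinct nodes outside $O$, called the *markers* of index $j$. The *test DAG* $A$ has
$$A_{u_j}=Y_j,\qquad A_{v_j}=Y_j\cap X,\qquad A_{v'_j}=Y_j\setminus X.$$
The parents of a node $x\in O$ are the markers of all indices $j$ with $x\notin Y_j$. All other nodes are isolated.

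The graph is acyclic: list $Y_1$, then the markers of index 1, then $Y_2\setminus Y_1$, and so on.

A *split tree* on $[0,K]$ is a binary tree of intervals with root $[0,K]$. Each internal vertex $[a,b]$ has children $[a,i]$ and $[i,b]$ for an integer $a<i<b$, called its *cut*. The cuts *above* a vertex are the cuts of its proper ancestors. The tree is *complete* if all its leaves have length 1.

**Lemma 11** *Let $A$ be a test DAG compatible with $P$. There are a complete split tree on $[0,K]$, markers $w_j\in\{v_j,v'_j\}$, and instructions $t_1,\dots,t_K$ such that, for every $j$:*

*(i) instruction $t_j$ loads $f_{w_j}(A_{w_j})$;*

*(ii) for every cut $i$ above $[j-1,j]$, some $Q\in\Lambda(t_j)$ satisfies $Y_i\subseteq Q\cap O\subseteq Y_{i+1}$.*

**Proof** Fix a parse tree that yields $A$. The epochs $E(u_j,v_j)$ and $E(u_j,v'_j)$ intersect, so they are nested. Choose $w_j\in\{v_j,v_j'\}$ so that $E_j=E(u_j,w_j)$ is contained in both, and let $t_j$ be the load of $w_j$.

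Apply Lemma 9 to $u_j,v_j$ and to $u_j,v'_j$. The first set obtained contains $Y_j\cap X$, the second contains $Y_j\setminus X$, and both avoid $O\setminus Y_j$. Their union belongs to $\Lambda(E_j)$ and meets $O$ exactly in $Y_j$.

Next apply Lemma 9 to $u_i,u_{i+1}$. It shows that the list of $E'_i=E(u_i,u_{i+1})$ contains a set $Q$ with
$$Y_i\subseteq Q\cap O\subseteq Y_{i+1}.\tag{4}$$
Thus each of $\Lambda(E_i)$, $\Lambda(E'_i)$, and $\Lambda(E_{i+1})$ contains a set satisfying (4). The epoch $E'_i$ intersects both $E_i$ and $E_{i+1}$, so one of these three epochs contains the other two. That epoch contains $t_i$ and $t_{i+1}$, and hence it contains $E(w_i,w_{i+1})$. It follows that $\Lambda(E(w_i,w_{i+1}))$ contains a set satisfying (4).

Build the split tree from the root downward. At a vertex $[a,b]$ of length at least 2, let $E$ be the smallest epoch containing $t_{a+1},\dots,t_b$. For some $i$ with $a<i<b$, the instructions $t_i$ and $t_{i+1}$ lie in different halves of $E$. Cut at this $i$. Then $E=E(w_i,w_{i+1})$. Every leaf $[j-1,j]$ below $[a,b]$ has $t_j\in E$, so $\Lambda(t_j)\supseteq\Lambda(E)$. This proves (ii). ■

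## 6. Lower Bounds for Bucket Orders

By Lemma 11, the single number $t_j\le T$ specifies a parent set and nearly specifies all the prefixes guessed above it. We now show that, for some $j$, this is too much information unless $T$ is large.

### 6.1 An Inequality for Split Trees

Each prefix that we recover from a list costs a factor $\Lambda_{\max}$, so we want to use few of them. A set $D\subseteq\{1,\dots,K-1\}$ divides $[0,K]$ into cells. If their lengths are $\ell_0,\dots,\ell_{|D|}$, put
$$h(D)=\sum_i\ell_i\log(K/\ell_i).$$

**Lemma 12** *Let $K\ge2$. Every complete split tree on $[0,K]$ has a leaf $[j-1,j]$ and a set $D$ of at most $5\log K$ cuts above it such that $j-1\in D\cup\{0\}$ and*
$$h(D)+j-1\ge c(K-1).$$

**Proof** We descend from the root, starting with $D=\emptyset$. On moving to a vertex, we add its endpoints other than $0$ and $K$ to $D$. These endpoints are cuts above the vertex, and the current vertex $[a,b]$ is always a cell of $D$. We keep the potential
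$$\Psi=h(D)+a+c(b-a)$$
from decreasing. Initially $\Psi=cK$, so this gives the inequality at the final leaf.

Consider a move from a vertex $[a,b]$ of length $\ell$ to a descendant $[a+x\ell,\,b-y\ell]$. It changes $\Psi$ by $\ell\varphi(x,y)$, where
$$\varphi(x,y)=H(x,y,1-x-y)+x-c(x+y).$$
The function $\varphi$ is concave, and by (2) it vanishes at $(0,0)$, $(p,0)$, and $(0,1-p)$. So the move does not decrease $\Psi$ if
$$\frac xp+\frac y{1-p}\le1.\tag{5}$$

From a vertex of length $\ell\ge2$ we make a round of two moves. First, move to a lowest descendant of length at least $p\ell$, possibly the vertex itself. Here $x+y\le1-p<p$, so (5) holds. The vertex reached is internal, since $p\ell>1$. Second, move to its right child if its left child takes at most a fraction $p$ of its length, and to its left child otherwise. In the former case $x\le p$ and $y=0$. In the latter, $x=0$ and $y<1-p$. Again (5) holds.

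A round adds at most three cuts and ends at a vertex of length less than $p\ell$. Hence $|D|\le3\log K/\log(1/p)\le5\log K$. ■

### 6.2 The Lower Bound

**Theorem 13** *Let $P$ be a bucket order on $n$ nodes in which some bucket has $m$ nodes and is preceded by $a$ nodes in total. For $\sqrt n\le s\le n/2$,*
$$\log T(P,2^s)\ge a+cm-O\big(s\log(n/s)\big),$$
*where the implied constant is absolute.*

**Proof** Consider a program of length $T$ with at most $2^s$ registers. We may assume $T\le8^n$, and then (3) gives $\log\Lambda_{\max}=O(s)$. Put $x=n/s$ and $K=\lceil x\log x\rceil$. Since $2\le x\le s$, we have
$$2\le K=O(s\log x),\qquad\log K\le2\log x,\qquad(n/K)\log K\le2s.\tag{6}$$
By Lemma 7, the program loads at least $2^a$ different scores of any node in the given bucket. This settles the case $m<4K$, so assume $m\ge4K$.

*A random test DAG.* Let $b=\lfloor m/K\rfloor-3\ge1$. In the bucket, fix $3K$ markers and a set $M$ of $Kb$ other nodes. Let $Y_0$ be the union of the earlier buckets, and put $O=Y_0\cup M$. Choose a uniformly random ordered partition of $M$ into $K$ blocks of size $b$. Let $Y_j$ be the union of $Y_0$ and the first $j$ blocks. Independently, choose $X\subseteq O$ uniformly at random. The resulting test DAG is always compatible with $P$.

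For each outcome apply Lemma 11, and then apply Lemma 12 to the split tree obtained. Define the *record* of the outcome as
$$\big(j,\ D,\ t_j,\ (Y_i)_{i\in D}\big).$$

*The number of records.* Let $k=\lfloor5\log K\rfloor$. There are at most $K^{k+1}T$ choices of $j$, $D$, and $t_j$. By Lemma 11(ii), each $Y_i$ with $i\in D$ is obtained from $Q\cap O$, for some $Q\in\Lambda(t_j)$, by deleting at most $b$ nodes of $M$. The deleted set can be chosen in at most $(eK)^b$ ways. So the number of records is at most
$$K^{k+1}\,T\,\big(\Lambda_{\max}(eK)^b\big)^k.\tag{7}$$

*The probability of a record.* Fix a record that occurs, and let $\ell_0,\dots,\ell_{|D|}$ be the cell lengths of $D$. By the usual entropy estimate for multinomial coefficients, the sets $Y_i$, $i\in D$, take their recorded values with probability
$$\binom{Kb}{\ell_0b,\dots,\ell_{|D|}b}^{-1}\le(n+1)^{k+1}2^{-b\,h(D)}.$$
The record determines $Y_{j-1}$, because $j-1\in D\cup\{0\}$. The instruction $t_j$ names the marker $w_j$ and its parent set, so the record also determines $X\cap Y_{j-1}$. This fixes $a+(j-1)b$ independent bits of $X$. By Lemma 12, the record has probability at most
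$$(n+1)^{k+1}\,2^{-a-cb(K-1)}.\tag{8}$$

The probabilities of the records sum to 1, so the product of (7) and (8) is at least 1. Therefore
$$\log T\ge a+cb(K-1)-O\big(k(s+b\log K)\big).$$
Now use $b(K-1)\ge m-4K-n/K$, the bound $b\le n/K$, and (6). ■

Together with Section 3, this determines the optimal length under every bucket order. With a subexponential number of registers, at least the $O(\log n)$ needed in Theorem 3, it is $2^{\pm o(n)}$ times the largest value of $2^a\gamma^m$ over the buckets. The trivial order has a single bucket, so Theorems 3, 6, and 13 give the following.

**Theorem 14 (main)** *OBN with unrestricted parent sets is solved by a program of length $O(\gamma^n)$ with $O(\log n)$ registers. Every program that solves it with $2^{o(n)}$ registers has length at least $\gamma^{n-o(n)}$. Moreover, for large $n$ and uniformly for $\sqrt n\le s\le n/2$,*
$$\log T(n,2^s)=cn-\Theta\big(s\log(n/s)\big).$$

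### 6.3 Notes

The *depth* of a program is the largest number of instructions in a sequence where each is an operand of the next. It measures parallel time with unlimited processors and memory.

**Corollary 15** *The least depth of a program that solves OBN with unrestricted parent sets is $(c+o(1))n$.*

**Proof** In the scheme of Section 3, evaluate every maximum by a balanced binary tree. A leaf $[a,a+1]$ then has depth $a+1$, and a level of the recursion adds at most $\log\binom mk+2$. By Lemma 2, the total depth is at most $cn+O(\log n)$.

Conversely, a program of depth $d\le3n$ unfolds into a tree of at most $2^d$ instructions, which can be evaluated with $d$ registers. Theorem 14 gives $d\ge cn-o(n)$. ■

**Remark 16** The lower bound uses the correctness of the program only through Lemma 7. It therefore also holds for programs that use sums, products, and positive constants to compute $\sum_A\rho(A)\prod_vf_v(A_v)$, for any fixed positive weights $\rho(A)$ on the DAGs. There the conclusion of Lemma 7 holds because no monomial can cancel. Let $\rho(A)$ be the number of topological orderings of $A$, as in order-based model averaging (Koivisto and Sood, 2004). The algorithms of Theorems 3 and 6 then apply as well, since they generate each pair of a DAG and a topological ordering exactly once. So Theorem 14 holds for this sum too.

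## 7. Arbitrary Precedence Constraints

For a general partial order we have no formula for the exponent. We can still identify a class of algorithms that attains it.

**Definition 17 (split scheme)** Let $U\subset V$ be ideals of $P$.

If $V\setminus U=\{v\}$, the *split scheme* for $(U,V)$ is the direct evaluation of $\hat f_v(U)$. It has *size* $2^{|U|}$ and *covers* the only ordering of $V\setminus U$.

Otherwise a split scheme is a nonempty list of triples $(W,\Sigma_1,\Sigma_2)$. Here $W$ is an ideal strictly between $U$ and $V$, and $\Sigma_1$, $\Sigma_2$ are split schemes for $(U,W)$ and $(W,V)$. The size is the total size of the listed subschemes. For each triple, the scheme covers every concatenation of an ordering covered by $\Sigma_1$ with one covered by $\Sigma_2$.

Let $\mathrm{dc}(P)$ be the least size of a split scheme for $(\emptyset,N)$ that covers all linear extensions of $P$. Such a scheme gives a program for OBN under $P$ of length $O(\mathrm{dc}(P))$ with $O(n)$ registers. Theorem 3 shows that $\mathrm{dc}(P)=O(\gamma^n)$.

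To prove a converse, we first make split trees shallow.

**Lemma 18** *Let $\mathcal T$ be a complete split tree on $[0,K]$, and let $d\ge1$ be an integer. There is a split tree $\mathcal T'$ on $[0,K]$ in which every leaf $J$ has length at most $d$ and has at most $3K/d$ cuts above it. Moreover, $J$ contains a leaf of $\mathcal T$ that has all these cuts above it in $\mathcal T$.*

**Proof** We process vertices of $\mathcal T$ recursively, starting at the root. We maintain that the cuts above a processed vertex in $\mathcal T'$ are also above it in $\mathcal T$. A processed vertex of length at most $d$ becomes a leaf of $\mathcal T'$, and any leaf of $\mathcal T$ inside it has the required property.

If $[a,b]$ has length $\ell>d$, let $[a',b']$ be a lowest descendant of length greater than $\ell-d$, possibly $[a,b]$ itself. It is internal. In $\mathcal T'$, cut off $[a,a']$ and $[b',b]$, omitting pieces of length zero. Make these cuts in the order in which they occur on the path to $[a',b']$ in $\mathcal T$. The pieces are shorter than $d$ and become leaves. Then cut $[a',b']$ as in $\mathcal T$ and process its two children.

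The children have length at most $\ell-d$, so each path meets at most $K/d$ rounds of at most three cuts. For the piece $[a,a']$, take the leaf $[a'-1,a']$ of $\mathcal T$. It descends from the vertex with cut $a'$, so $a'$ and all earlier cuts on the path are above it. For $[b',b]$, take $[b',b'+1]$ in the same way. ■

**Theorem 19** *For every $\varepsilon>0$ there is a $\sigma>0$ such that, for all large $n$ and every partial order $P$ on $n$ nodes,*
$$2^{-\varepsilon n}\,\mathrm{dc}(P)\le T(P,2^{\sigma n})\le O(\mathrm{dc}(P)).$$

**Proof** Only the lower bound remains to be shown. Consider a program of length $T$ with at most $2^{\sigma n}$ registers; we may assume $T\le8^n$. Let $q\ge2$ be an integer and $K\ge4$ a multiple of $q$. Both are constants to be chosen later. Put $n_j=\lfloor jn/K\rfloor$.

*Classifying the linear extensions.* For a linear extension $L$, let $I_j$ be the ideal formed by its first $n_j$ nodes. Take the last three nodes of $I_j$ as the markers of index $j$. Let $O$ consist of all nodes that are not markers, and put $Y_j=I_j\cap O$. For every $X\subseteq O$, the test DAG has $L$ as a topological ordering, so Lemma 11 applies.

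There are at most $4^K$ complete split trees and $2^K$ choices of $(w_1,\dots,w_K)$. Hence a fraction at least $8^{-K}$ of the sets $X$ give the same tree and the same choice. Fix such a family of sets, call its members *good for* $L$, and assign $L$ to that tree.

*A scheme for one class.* Let $\mathcal L\neq\emptyset$ be the class assigned to a tree $\mathcal T$. Obtain $\mathcal T'$ from Lemma 18 with $d=K/q$. For a vertex $J$ of $\mathcal T'$, let $\Pi(J)$ be the set of tuples $(I_i: i\text{ is a cut above }J)$ that arise from members of $\mathcal L$.

Build a split scheme by following $\mathcal T'$. At a vertex with cut $i$, list every ideal $I_i$ that, together with the ideals chosen above it, arises from a member of $\mathcal L$. At a leaf, use the scheme of Section 3 restricted to ideals. This scheme covers $\mathcal L$, and its size is at most
$$\sum_{J=[a,b]\text{ leaf of }\mathcal T'}|\Pi(J)|\cdot C\,2^{n_a}\gamma^{\,n/q+1}.\tag{9}$$

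*Counting the tuples.* Fix a leaf $J=[a,b]$ of $\mathcal T'$, and let $[j-1,j]\subseteq J$ be the leaf of $\mathcal T$ given by Lemma 18. Say that an instruction $t$ *admits* a tuple of $\Pi(J)$ if each component differs from some member of $\Lambda(t)$ in at most $2n/K$ nodes. The tuples have at most $3q$ components, so an instruction admits at most $(\Lambda_{\max}2^{H(2/K)n})^{3q}$ of them.

Conversely, take a tuple arising from $L\in\mathcal L$. A set $Q$ satisfying (4) differs from $I_i$ in at most $n/K+1+3K\le2n/K$ nodes. So, for every $X$ that is good for $L$, the instruction $t_j$ of Lemma 11 admits the tuple. The good sets give at least $8^{-K}2^{|Y_j|}$ different parent sets of $w_j$, and hence at least that many different instructions $t_j$. Since $|Y_j|\ge n_a-3K$, double counting gives
$$|\Pi(J)|\,2^{n_a}\le64^K\,T\,\big(\Lambda_{\max}2^{H(2/K)n}\big)^{3q}.\tag{10}$$

*Combining the classes.* Concatenate the top-level lists of the schemes for all classes. The resulting scheme covers every linear extension. By (3), (9), and (10),
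$$\log\mathrm{dc}(P)\le\log T+\big(c/q+3qH(2/K)+6q\sigma\big)n+O(\log n),$$
where the implied constant depends only on $q$ and $K$. Choose $q$, then $K$, and then $\sigma$, so that each of the three terms in parentheses is at most $\varepsilon/4$. ■

## 8. Discussion

Polynomial space permits a considerably faster algorithm than $8^n$, but pure DP stops at $5.795\ldots^n$. The gap to $4^n$ is the cost of searching for parent sets, and subexponential memory cannot share enough of that work to change the base.

The closest recent results concern permutation problems such as the traveling salesman problem. Ameli et al. (2026) and Dallant and Kozma (2026) improved the space-time product of Koivisto and Parviainen (2010) in a framework of set systems. Andoni et al. (2026) showed that the best product in that framework is about $3.182^n$. These schemes are extended to small space by adding levels of balanced divide and conquer, which saves a fixed power of the space relative to $4^n$. Our lower bound applies to every program, including any recursive use of set systems, and it accounts for the parent search.

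Several of our tools have earlier sources. Parse trees and the exchange of subtrees are classical in monotone complexity (Jerrum and Snir, 1982), and Jukna (2015) surveys their use for dynamic programming. Shamir and Snir (1980) and Tiwari and Tompa (1994) proved lower bounds on monotone depth and formula size that show divide and conquer to be essentially optimal for polynomials such as the permanent and iterated matrix products. Formulas cannot reuse intermediate results, whereas our programs can. Arvind et al. (2009) studied monotone circuits of constant width. Recursive division into epochs, with attention to the memory contents at their boundaries, was used for resolution proofs by Beame et al. (2016). Leaving some nodes unguessed, as in Section 4, already occurs in the bucket order schemes of Parviainen and Koivisto (2013); our addition is to renew the unguessed set at every scale.

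The results have three main limitations. First, the lower bounds require a fixed instruction sequence that is correct for all real scores. They do not cover pruning, branch and bound, or integer programming. Nor do they cover bounded indegree or methods that exploit a particular scoring function. Whether branching on score values can beat $\gamma^n$ in polynomial space is not settled here. Second, the constants hidden in Theorem 14 are far apart, so the lower bound is informative only when $s/n$ is small. Third, Theorem 19 is nonuniform: it does not say how to construct a near-optimal split scheme for a given partial order. An efficient construction would be a polynomial-space counterpart of dynamic programming over the ideals.

## References

A. J. Ameli, J. Nederlof, and S. Wang. Improved space-time tradeoffs for permutation problems via extremal combinatorics. arXiv:2604.05661, 2026.

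A. Andoni, J. Dallant, L. Kozma, and H. Yu. Optimal chain density, entropy, and space-time tradeoffs for the TSP. arXiv:2607.11311, 2026.

V. Arvind, P. S. Joglekar, and S. Srinivasan. On lower bounds for constant width arithmetic circuits. arXiv:0907.3780, 2009.

P. Beame, C. Beck, and R. Impagliazzo. Time-space trade-offs in resolution: Superpolynomial lower bounds for superlinear space. *SIAM Journal on Computing*, 45(4):1612–1645, 2016.

J. Dallant and L. Kozma. Improved space-time tradeoff for TSP via extremal set systems. arXiv:2604.05645, 2026.

Y. Gurevich and S. Shelah. Expected computation time for Hamiltonian path problem. *SIAM Journal on Computing*, 16(3):486–502, 1987.

M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3):874–897, 1982.

S. Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems*, 57(1):160–194, 2015.

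M. Koivisto and P. Parviainen. A space–time tradeoff for permutation problems. In *Proceedings of SODA*, pages 484–492, 2010.

M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. *Journal of Machine Learning Research*, 5:549–573, 2004.

S. Ott and S. Miyano. Finding optimal gene networks using biological constraints. *Genome Informatics*, 14:124–133, 2003.

P. Parviainen and M. Koivisto. Finding optimal Bayesian networks using precedence constraints. *Journal of Machine Learning Research*, 14:1387–1415, 2013.

W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4:177–192, 1970.

E. Shamir and M. Snir. On the depth complexity of formulas. *Mathematical Systems Theory*, 13:301–322, 1980.

T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. In *Proceedings of UAI*, pages 445–452, 2006.

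P. Tiwari and M. Tompa. A direct version of Shamir and Snir's lower bounds on monotone circuit depth. *Information Processing Letters*, 49(5):243–248, 1994.
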